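# MEROMORPHIC SYMMETRIES DETERMINE THE GENERIC RANK OF THE EMPIRICAL RELU NTK UP TO A FACTOR OF THE DEPTH, AND NO BETTER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A low rank of the empirical neural tangent kernel (NTK) is often explained by exhibiting data-dependent parameter space symmetries. We determine how much such explanations can achieve. Consider a scalar-output ReLU network with $L$ hidden layers and $D$ parameters, and let $r$ be the rank of its empirical NTK on a finite batch. Let $s$ count the independent directions generated by all differentiable families of symmetries that are meromorphic in the parameters. This class includes all linear, polynomial and rational Lie group actions. At almost every parameter,
$$(D-s)/L\le r\le D-s.$$
Our main result is that the factor $L$ is optimal for every fixed $L\ge2$. We construct batches of sparse inputs, and open sets of parameters, for which the only such symmetries are the usual rescalings and yet $r\le(1/L+o(1))D$ as the width grows. At almost every one of these parameters, no nonconstant polynomial path preserves the outputs. With two additional hidden layers, the same rank bound holds with $s=o(D)$ for data that fill an open set and sample superpolynomially many activation regions. The proof uses graphs that decompose into induced matchings to make the relevant level sets varieties of general type.

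## 1 INTRODUCTION

The empirical NTK describes, to first order, how gradient descent can move a network's outputs on a batch. Its rank is the *batch functional dimension* of Grigsby et al. (2022). The paper *Empirical NTK tracks task complexity*, which we cite as [ENT], finds that this rank is often surprisingly small, and proposes two partial explanations. Its Theorem 1 subtracts from $D$ the dimension of a Lie group of data-dependent symmetries, which arises from always-active and always-inactive neurons. Its Proposition 4.6 bounds the rank by $(n_0+1)R$, where $n_0$ is the input dimension and $R$ is the number of regions sampled.

The natural way to improve the first bound is to find more symmetries. We ask where that process ends:

(1) If every symmetry were known, including the nonlinear ones, how accurate would the resulting bound be?

(2) How small can the rank be when there is no continuous symmetry beyond rescaling?

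We answer both questions for scalar-output networks and symmetries given by meromorphic formulas (Definition 4.1). The asymptotic statements are for fixed depth and growing width.

- *Symmetries determine the rank up to a factor $L$ at almost every parameter.* With one hidden layer they determine it exactly. See Theorem 1.

- *The factor $L$ is attained asymptotically.* There are sparse batches and open sets of parameters with no fixed neurons and only rescaling symmetries, for which the rank is asymptotic to the number of parameters in a single layer. See Theorem 2.

- *Flat directions need not lie along polynomial paths.* Almost every parameter in these examples lies on a level manifold of dimension $(1-1/L-o(1))D$. No line segment or Bézier curve starting at that parameter stays in the manifold. See Theorem 2(iv).

- *Both mechanisms of [ENT] can be absent on full-dimensional data.* At the cost of two more hidden layers, the data can fill an open set and sample far more regions than there are parameters. See Theorem 3.

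Theorem 1 is elementary. The main work is in the examples, where every possible symmetry must be excluded.

## 2 RELATED WORK

**Functional dimension and hidden symmetries:** The closest precedent is Grigsby et al. (2022), who give fibers of the realization map on which the symmetry group does not act transitively. Our obstruction concerns a batch, holds on an open set of parameters, is already infinitesimal, and has the largest possible size. Grigsby et al. (2023) describe mechanisms that create hidden symmetries. On the whole input space, Grillo & Montúfar (2026) prove that architectures of width at least two attain the expected functional dimension. Gegenfurtner et al. (2026) describe the generic fibers of three-layer bottleneck networks.

**Data-dependent symmetries and flat minima:** Overparameterized networks have manifolds of minima (Cooper, 2018), and trained minima can often be joined by low-loss Bézier curves (Garipov et al., 2018). Zhao et al. (2023) produce flat directions from nonlinear data-dependent group actions; see also the survey Zhao et al. (2025). Lanzillotta & Hofmann (2026) report experiments in which an invariant subspace and the standard symmetries account for most of the Jacobian kernel. Moving within the null space of one layer, as we do in Theorem 1, is a standard device, cf. Nguyen (2019). We know of no earlier sharp comparison between the rank and the totality of nonlinear symmetries.

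**Algebraic and combinatorial tools:** Alexandr & Montúfar (2025) and Finkel et al. (2026) study the images of the polynomial maps attached to activation patterns. We study their fibers, using theorems of Kobayashi & Ochiai (1975), Siu (2002) and Takayama (2007). The graph in Section 5 is the simplest case of a construction of Alon et al. (2012, Section 2.2). The varieties in Lemma B.2 are modeled on the Calabi–Yau hypersurfaces of Hulek & Verrill (2005), with more factors and one more linear equation per factor.

## 3 BACKGROUND AND NOTATION

### 3.1 RELU NETWORKS

An architecture $(n_0,\dots,n_L\,|\,1)$ has $L$ hidden layers and $N=n_1+\dots+n_L$ hidden neurons. A parameter $\theta=(W^1,b^1,\dots,W^L,b^L,v,c)\in\Omega=\mathbb R^D$ defines
$$h^0=x,\qquad z^\ell=W^\ell h^{\ell-1}+b^\ell,\qquad h^\ell=\sigma(z^\ell),\qquad F_\theta(x)=v^Th^L+c,$$
where $\sigma$ is the coordinatewise ReLU. Put $D_\ell=n_\ell(n_{\ell-1}+1)$. A *rescaling* multiplies the incoming weights and bias of a hidden neuron by a positive number, and divides its outgoing weights by that number.

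### 3.2 THE RANK OF THE EMPIRICAL NTK

Fix a finite batch $X$. A *chamber* is an open set of parameters on which every pre-activation $z^\ell_i(x)$, $x\in X$, has a constant nonzero sign. Almost every parameter lies in a chamber. A neuron is *fixed* if its sign is the same at all points of $X$. As in [ENT], the number $R$ of regions sampled is the number of distinct activation patterns on $X$.

On a chamber, $\theta\mapsto(F_\theta(x))_{x\in X}$ agrees with a polynomial map $E=(E_x)_{x\in X}$. With $J=dE$, the empirical NTK is $JJ^T$, and its rank is $r(\theta)=\operatorname{rk}J(\theta)$. The *output field* $\mathbb K\subseteq\mathbb R(\theta)$ consists of the rational functions of the $E_x$.

### 3.3 VARIETIES OF GENERAL TYPE

Varieties are complex, and "general" means outside a proper algebraic subset. An irreducible variety is *of general type* if a smooth projective model has big canonical divisor $K$. Equivalently, its plurigenera $h^0(jK)$ grow like $j$ to the power of its dimension. For curves this means genus at least two.

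## 4 SYMMETRIES AND THE RANK OF THE EMPIRICAL NTK

### 4.1 THE SYMMETRY DIMENSION

Some restriction on the form of a symmetry is unavoidable. By the constant rank theorem, at almost every parameter each vector in $\ker J$ is tangent to a smooth local flow that preserves the outputs. If all such flows are admitted, the identity $D=r+s$ holds for every model and explains nothing. We admit all symmetries given by single-valued analytic formulas on the complexified parameter space, with poles allowed.

**Definition 4.1.** *A* symmetry family *at $\theta$ is a $C^1$ map $(t,\theta')\mapsto\varphi_t(\theta')\in\Omega$, defined for $t$ near $0$ and $\theta'$ in a neighborhood of $\theta$, such that:*

*(i) $\varphi_0$ is the identity;*

*(ii) $F_{\varphi_t(\theta')}(x)=F_{\theta'}(x)$ for all $x\in X$;*

*(iii) for each $t$ there are entire functions $f_0\not\equiv0,f_1,\dots,f_D$ on $\mathbb C^D$ with $f_0\varphi_t=(f_1,\dots,f_D)$ on that neighborhood.*

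*Let $\operatorname{Sym}(\theta)$ be the span of the velocities $\partial_t\varphi_t(\theta)|_{t=0}$ of all such families. The* symmetry dimension *is $s(\theta)=\dim\operatorname{Sym}(\theta)$.*

The formulas may involve matrix inverses and exponentials, and may depend arbitrarily on the batch and the chamber. No group law is required. Formulas with branch points, such as square roots, are not included.

*Remark* 4.2. At almost every $\theta$, the space $\operatorname{Sym}(\theta)$ contains the tangent space to the orbit of the hidden equivalence group of [ENT]. Indeed, let $\Sigma_\ell(x)$ be the diagonal activation matrix. A change of hidden bases $(g_\ell)$ near the identity commutes with ReLU on the batch exactly when
$$g_\ell\Sigma_\ell(x)z^\ell(x)=\Sigma_\ell(x)g_\ell z^\ell(x)\qquad\text{for all }\ell\text{ and all }x\in X.$$
This system is linear in $g$, with coefficients polynomial in $\theta$. Where it has maximal rank, Cramer's rule extends any solution $A$ to a polynomial solution $A(\theta')$. Then $\theta'\mapsto(I+tA(\theta'))\cdot\theta'$ is a symmetry family.

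### 4.2 A TWO-SIDED BOUND

**Theorem 1.** *For every scalar-output architecture with $L\ge1$ hidden layers, every finite batch, and almost every $\theta$,*
$$\max\Big\{\frac{D-s(\theta)}{L},\ \max_\ell D_\ell-s(\theta)\Big\}\le r(\theta)\le D-s(\theta).$$

The proof is in Appendix A.

### 4.3 RANK DEFICIENCY WITHOUT SYMMETRY

**Theorem 2.** *Fix $L\ge2$, and consider the architecture $(n,n,\dots,n\,|\,1)$ with $L$ hidden layers. For all large $n$ there are a nonempty open set $U\subset\Omega$ and arbitrarily large finite batches $X$ of sparse vectors such that, for every $\theta\in U$:*

*(i) no hidden neuron is fixed;*

*(ii) $\operatorname{Sym}(\theta)$ is the tangent space to the rescaling orbit, so $D-s(\theta)=Ln^2+n+1$;*

*(iii) $r(\theta)\le(1+o(1))n^2$.*

*Moreover, for almost every $\theta\in U$:*

*(iv) every polynomial path $\gamma:[0,1]\to\Omega$ with $\gamma(0)=\theta$, along which the outputs on $X$ are constant, is itself constant.*

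Thus $L$ cannot be replaced by any smaller constant in Theorem 1. This architecture is roughly monotonic in the sense of [ENT], and the symmetry bound there evaluates to $D-N$. That exceeds the true rank by a factor $L-o(1)$, and by (ii) no further symmetry family can lower it even by one.

Part (iv) is also sharp. If $r(\theta)<n^2+n$, then the Jacobian with respect to one layer has a kernel, and a line segment through $\theta$ preserves the outputs.

The inputs in Theorem 2 lie on coordinate subspaces. The next result removes this feature.

**Theorem 3.** *Fix $L\ge2$. For all large $n$ there are $p=n^{o(1)}$, finitely many open balls in $\mathbb R^p$, and a nonempty open set $U$ of parameters for the architecture $(p,2p,n,\dots,n\,|\,1)$ with $L+2$ hidden layers, with the following property. Let $X$ be any finite batch in the union of the balls that has $p+1$ affinely independent points in each ball. Then for every $\theta\in U$ no hidden neuron is fixed, and*
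$$D=(L+o(1))n^2,\qquad R\ge2^p=n^{\omega(1)},\qquad s(\theta)\le n^{1+o(1)},\qquad r(\theta)\le(1+o(1))n^2.$$

By the bound $r\ge\max_\ell D_\ell-s$, this is asymptotically the smallest generic rank compatible with $s=o(n^2)$ in this architecture.

The idea of the proofs is as follows. We spend about $n^2$ measurements on induced matchings of a nearly complete graph on the neurons of a layer. A further $o(n^2)$ measurements determine the weights on the non-edges and add two equations per layer. When the non-edge and diagonal weights take suitable special values, each matching measurement becomes a product of $L$ weights, one from each layer. The resulting level set is of general type. This property passes to general values of the weights, and it rules out continuous families of meromorphic self-maps.

## 5 SETUP OF THE CONSTRUCTION

Fix $L\ge2$ and let $n$ be large.

**The graph:** Put $k=\lfloor\sqrt{\log_2n}\rfloor$ and $q=\lfloor(n-L)^{1/k}\rfloor$. Then $k\to\infty$ and $k/q\to0$, and both $q$ and $2^k$ are $n^{o(1)}$. Identify $V=[q]^k$ with a subset of $[n]$, and choose distinct indices $\eta_1,\dots,\eta_L\in[n]\setminus V$.

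Call $i,j\in[n]$ *adjacent*, written $i\sim j$, if both lie in $V$ and they differ in all $k$ coordinates. The number of ordered adjacent pairs is
$$M=q^k(q-1)^k=(1-o(1))n^2.$$

A *box* is a product of $k$ two-element subsets of $[q]$. Each adjacent pair lies in exactly one box. Within a box, each vertex is adjacent only to the opposite vertex. There are $M/2^k$ boxes.

A *line* is a set of $q$ points of $V$ obtained by varying only the first coordinate, or only the second. A line contains no adjacent pair. Each vertex lies on exactly two lines, and these determine it.

**Profiles:** A *profile* is a function $\tau:S\to\{0,\dots,L\}$ on a set $S\subseteq[n]$. It prescribes the last layer in which each index is active. Put $S_\ell=\{i\in S:\tau(i)\ge\ell\}$. We use the following profiles.

(a) The empty profile, and the singletons $S=\{i\}$ with $\tau(i)=L$.

(b) Each box $S$, with $\tau\equiv L$.

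(c) For $\ell\in[L]$ and each ordered pair of distinct non-adjacent $i,j\in[n]$, the profile $\tau^\ell_{ij}$ on $\{i,j\}$ with values $\ell-1$ at $i$ and $L$ at $j$.

(d) For $\ell\in[L]$ and each ordered pair of lines $A,B$, the profile $\tau^\ell_{AB}$ on $A\cup B\cup\{\eta_\ell\}$ with values $\ell-1$ on $A\setminus B$, $\ell$ on $B$, and $L$ at $\eta_\ell$.

Summing over the four types gives
$$\sum_\tau(|S|+1)\le(2n+1)+M(1+2^{-k})+3L(n^2-M)+L\Big(\frac{2n}{q}\Big)^2(2q+2)=(1+o(1))n^2.\tag{1}$$

**Data:** The *cell* of $\tau$ is
$$C_\tau=\{x\in\mathbb R^n:\ x_i=0\text{ for }i\notin S,\quad x_i-\tau(i)\in(\tfrac13,\tfrac23)\text{ for }i\in S\}.$$
For Theorem 2, let $X$ be any finite subset of the union of the listed cells such that each $X\cap C_\tau$ affinely spans the coordinate subspace $\mathbb R^S$.

**Parameters:** Let $\theta^*$ have $W^\ell=I$, $b^\ell=-\mathbf1$, $v=\mathbf1$ and $c=0$. At $\theta^*$ and on $C_\tau$, the active set of layer $\ell$ is $S_\ell$, and all pre-activations have absolute value at least $1/3$. Since the cells are bounded, the same activation patterns hold on a neighborhood of $\theta^*$. Let $U$ be an open ball inside that neighborhood on which no coordinate vanishes.

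For $\theta\in U$ and $x\in C_\tau$ we then have
$$F_\theta(x)=\sum_{i\in S}g_{\tau,i}\,x_i+c_\tau,\qquad g_\tau(W,v)=v_{S_L}^T\,W^L_{S_LS_{L-1}}\cdots W^1_{S_1S_0}.\tag{2}$$
We call the $g_{\tau,i}$ *slopes* and the $c_\tau$ *intercepts*. They span the same space of polynomials as the outputs $E_x$.

## 6 PROPERTIES OF THE CONSTRUCTION

**The outputs determine a map on normalized weights.** Let $\mathcal W$ be the affine space of $L$-tuples of complex $n\times n$ matrices with unit diagonals. For $0\le\ell\le L$ put
$$d_{\ell,i}=v_i\prod_{\ell'>\ell}W^{\ell'}_{ii},\qquad\Delta_\ell=\operatorname{diag}(d_{\ell,i})_i.$$
Where these numbers are nonzero, define
$$\rho(\theta)=\overline W\in\mathcal W,\qquad\overline W^\ell=\Delta_\ell W^\ell\Delta_{\ell-1}^{-1}.$$
The pair $(W,v)$ can be recovered from $(\overline W,d)$. So over $\mathbb C$ the domain of $\rho$ is a product $\mathcal W\times Q$, and $\rho$ is the first projection. The factor $Q$ records the nonzero numbers $d_{\ell,i}$ and all remaining parameters.

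The product in (2) telescopes, giving
$$g_{\tau,i}(W,v)=d_{0,i}\,g_{\tau,i}(\overline W,\mathbf1).\tag{3}$$
Here $d_{0,i}$ is the slope of the singleton $\{i\}$. We call $\bar g_{\tau,i}=g_{\tau,i}(\overline W,\mathbf1)$ a *normalized slope*. For the batches of Section 5, equation (3) shows that all normalized slopes lie in $\mathbb K$.

For any tuple $W$, and with $\tau=\tau^\ell_{AB}$, set
$$\Lambda^\ell_{AB}(W)=\begin{cases}\sum_{i\in A}g_{\tau,i}(W,\mathbf1)&\text{if }\ell=1,\\ g_{\tau,\eta_\ell}(W,\mathbf1)&\text{if }\ell\ge2.\end{cases}$$
Number the ordered pairs of lines by distinct positive integers $\iota(A,B)$, and put
$$\lambda^\ell(W)=\sum_{A,B}\Lambda^\ell_{AB}(W)\,\big(1,\,2^{\iota(A,B)}\big)\in\mathbb C^2.$$
Let $\Psi(W)$ list the following quantities:

- the entries $W^\ell_{ij}$ with $i\ne j$ and $i\not\sim j$;
- the $M$ box slopes $g_{\tau,i}(W,\mathbf1)$;
- the vectors $\lambda^1(W),\dots,\lambda^L(W)$.

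**Lemma 6.1.** *If all normalized slopes lie in $\mathbb K$, then so does every coordinate of $\Psi\circ\rho$.*

*Proof.* Only the non-adjacent entries need an argument. Let $S=\{i,j\}$ be a non-adjacent pair, and put $P_\ell=\overline W^\ell_{SS}\cdots\overline W^1_{SS}$, with $P_0=I$. The normalized slopes of $\tau^\ell_{ij}$ form row $j$ of $P_\ell$, and those of $\tau^\ell_{ji}$ form row $i$. Each $P_\ell$ is invertible as a matrix of rational functions, since it equals $I$ at $\theta^*$. Hence $\overline W^\ell_{SS}=P_\ell P_{\ell-1}^{-1}$ has entries in $\mathbb K$. $\square$

**The level sets of this map are of general type.**

**Proposition 6.2.** *The map $\Psi|_{\mathcal W}$ is dominant, and every irreducible component of its general fiber is of general type.*

**Symmetry families cannot move the normalized weights.**

**Proposition 6.3.** *Consider a network that ends in the layers $W^1,\dots,W^L,v$, possibly preceded by other layers. Suppose that $\rho$ is defined on a chamber $U$, and that all normalized slopes lie in the output field of $U$. Then $\operatorname{Sym}(\theta)\subseteq\ker d\rho_\theta$ for every $\theta\in U$.*

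Proposition 6.2 is proved in Appendix B. Proposition 6.3 and Theorem 2 are proved in Appendix C, and Theorem 3 in Appendix D.

## 7 CONCLUSIONS

For scalar-output ReLU networks, meromorphic data-dependent symmetries determine the generic rank of the empirical NTK up to a factor equal to the number of hidden layers, and this factor is optimal. At large depth, nearly all parameter directions can be flat while only the rescalings come from such symmetries.

Our examples are constructed. They have positive probability under a nondegenerate Gaussian initialization of the weights and biases, but we do not claim that they are typical. It remains open whether random networks on natural data lose their extra symmetries once the rank substantially exceeds the size of a layer.

## REFERENCES

[ENT] *Empirical NTK tracks task complexity.* Manuscript.

Y. Alexandr and G. Montúfar. Constraining the outputs of ReLU neural networks. arXiv:2508.03867, 2025.

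N. Alon, A. Moitra, and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. *STOC*, 2012. arXiv:1111.0253.

Y. Cooper. The loss landscape of overparameterized neural networks. arXiv:1804.10200, 2018.

B. Finkel, Y. Fu, and C. Wu. Canonical activation patterns and ReLU pattern varieties. arXiv:2611.20346, 2026.

T. Garipov, P. Izmailov, D. Podoprikhin, D. Vetrov, and A. G. Wilson. Loss surfaces, mode connectivity, and fast ensembling of DNNs. *NeurIPS*, 2018.

J. M. Gegenfurtner, M. Grillo, and G. Montúfar. The symmetries of three-layer ReLU networks. arXiv:2605.18319, 2026.

J. E. Grigsby, K. Lindsey, R. Meyerhoff, and C. Wu. Functional dimension of feedforward ReLU neural networks. arXiv:2209.04036, 2022.

J. E. Grigsby, K. Lindsey, and D. Rolnick. Hidden symmetries of ReLU networks. *ICML*, 2023.

M. Grillo and G. Montúfar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.

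K. Hulek and H. Verrill. On modularity of rigid and nonrigid Calabi–Yau varieties associated to the root lattice $A_4$. *Nagoya Math. J.* 179, 2005.

S. Kobayashi and T. Ochiai. Meromorphic mappings onto compact complex spaces of general type. *Invent. Math.* 31, 1975.

J. Kollár. *Rational Curves on Algebraic Varieties.* Springer, 1996.

G. Lanzillotta and T. Hofmann. Flat oceans: vast convex invariance at the end of training. arXiv:2611.35280, 2026.

Q. Nguyen. On connected sublevel sets in deep learning. *ICML*, 2019.

Y.-T. Siu. Extension of twisted pluricanonical sections with plurisubharmonic weight and invariance of semipositively twisted plurigenera for manifolds not necessarily of general type. In *Complex Geometry*, Springer, 2002.

S. Takayama. On the invariance and the lower semi-continuity of plurigenera of algebraic varieties. *J. Algebraic Geom.* 16, 2007.

B. Zhao, I. Ganev, R. Walters, R. Yu, and N. Dehmamy. Symmetries, flat minima, and the conserved quantities of gradient flow. *ICLR*, 2023.

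B. Zhao, R. Walters, and R. Yu. Symmetry in neural network parameter spaces. arXiv:2506.13018, 2025.

## A SYMMETRIES SUPPORTED IN ONE LAYER

*Proof of Theorem 1.* There are finitely many sign patterns on $X$, so it suffices to work in one chamber. Differentiating condition (ii) of Definition 4.1 gives $\operatorname{Sym}(\theta)\subseteq\ker J(\theta)$. This is the upper bound.

Split the parameters other than $v$ into blocks $\theta_\ell=(W^\ell,b^\ell)$ for $\ell<L$ and $\theta_L=(W^L,b^L,c)$. The map $E$ is affine in each block, so $J_\ell=\partial E/\partial\theta_\ell$ does not depend on $\theta_\ell$. Discard the null set on which some $J_\ell$ has less than its maximal rank or some $v_i$ vanishes.

Let $w\in\ker J_\ell(\theta)$. Apply Cramer's rule to a maximal minor of $J_\ell$ that is nonzero at $\theta$. This extends $w$ to a polynomial vector $w(\cdot)$, independent of $\theta_\ell$, with $J_\ell w\equiv0$. The maps
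$$\theta_\ell\mapsto\theta_\ell+t\,w(\cdot),$$
with all other coordinates fixed, preserve $E$. They therefore form a symmetry family.

So $\operatorname{Sym}(\theta)$ contains $\bigoplus_\ell\ker J_\ell(\theta)$. In particular $s\ge D_\ell-r$ for every $\ell$. The space $\operatorname{Sym}(\theta)$ also contains the $n_L$ rescaling directions of the last hidden layer. Their $v$-components are independent, whereas all vectors in the direct sum have zero $v$-component. Hence
$$s\ge n_L+\sum_{\ell=1}^L\dim\ker J_\ell=D-\sum_{\ell=1}^L\operatorname{rk}J_\ell\ge D-Lr.\qquad\square$$

## B LEVEL SETS OF GENERAL TYPE

Besides resolution of singularities and generic smoothness, we use four published results.

**(F1)** (Kobayashi & Ochiai, 1975, Theorems 1 and 2.) Let $Z$ be an irreducible quasi-projective variety and $Y$ a projective variety of general type. Every meromorphic map $Z\dashrightarrow Y$ of generic rank $\dim Y$ extends meromorphically to a projective compactification of $Z$. There are only finitely many such maps.

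**(F2)** (Siu, 2002.) Plurigenera are constant in a smooth projective family with connected fibers over a connected base.

**(F3)** (Takayama, 2007, Theorem 1.2.) Consider a projective surjective morphism with connected fibers from an irreducible variety to a smooth curve. For every $j\ge1$, the $j$th plurigenus of any reduced irreducible component of any fiber is at most that of a general fiber. Plurigenera are computed on smooth models.

**(F4)** (See Kollár, 1996, Section IV.1.) If a rational curve passes through a general point of a variety, then all its plurigenera vanish. In particular, it is not of general type.

The first lemma reduces Proposition 6.2 to finding one good fiber.

**Lemma B.1.** *Let $\Pi:\mathbb C^a\to\mathbb C^b$ be polynomial. Suppose that $d\Pi$ is surjective at $w_0$, and that the fiber component through $w_0$ is of general type. Then every component of a general fiber is of general type.*

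*Proof.* Extend $\Pi$ to a projective morphism $\bar\Pi:\bar A\to\mathbb C^b$, where $\bar A\supseteq\mathbb C^a$ is smooth and irreducible. Choose a dense Zariski open set $B^\circ\subseteq\mathbb C^b$ over which $\bar\Pi$ is smooth and $\mathbb C^a$ is dense in each fiber. By Stein factorization, the fiber components over $B^\circ$ form a smooth projective family over a connected base. By (F2), they all have the same plurigenera.

Take a line through $w_0$ that meets $\Pi^{-1}(B^\circ)$. Delete the finitely many points at which $d\Pi$ is not surjective, and call the resulting curve $C$. For $w\in C$, let $Y_w$ be the component through $w$ of the fiber of $\bar\Pi$.

The family $\bar A\times_{\mathbb C^b}C\to C$ is smooth along the section $w\mapsto(w,w)$. Let $Z$ be the normalization of the irreducible component containing this section. The fiber of $Z$ over $w$ has a component birational to $Y_w$.

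Since $Z\to C$ has a section, its Stein factorization is trivial, so its fibers are connected. A general fiber is also normal, hence irreducible and birational to $Y_w$. By (F3), the plurigenera of $Y_{w_0}$ are at most the common plurigenera of the components over $B^\circ$. All these varieties have dimension $a-b$, so those components are of general type. $\square$

The second lemma supplies the good fiber.

**Lemma B.2.** *Let $L\ge2$ and $M\ge4$. For each $\ell\in[L]$, let $\alpha^\ell_1,\dots,\alpha^\ell_M\in\mathbb C^2$ be pairwise linearly independent. Define $\Phi=(\mu,\lambda):\mathbb C^{LM}\to\mathbb C^M\times\mathbb C^{2L}$ by*
$$\mu_e=\prod_{\ell=1}^Ly^\ell_e,\qquad\lambda^\ell=\sum_{e=1}^M\alpha^\ell_e\,y^\ell_e.$$
*There is a point at which $d\Phi$ is surjective and whose fiber component is of general type.*

*Proof.* **Step 1: $\Phi$ is dominant.** Suppose that all $y^\ell_e\ne0$. A linear relation
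$$\sum_e\omega_e\,d\log\mu_e=\sum_\ell\chi^\ell\cdot d\lambda^\ell$$
means that $\omega_e=(\chi^\ell\cdot\alpha^\ell_e)\,y^\ell_e$ for all $e$ and $\ell$. In particular,
$$(\chi^1\cdot\alpha^1_e)\,y^1_e=(\chi^2\cdot\alpha^2_e)\,y^2_e\qquad(e\in[M]).$$
This linear system in $(\chi^1,\chi^2)$ has rank four when $y^1$ and $y^2$ are the indicator vectors of two disjoint pairs. It therefore has rank four for general $y$. Then $\chi^1=0$, so $\omega=0$, and so every $\chi^\ell=0$.

**Step 2: compactification.** Fix a general value $(\lambda^\ell)_\ell=(-\alpha^\ell_0)_\ell$. Then $\mu$ is dominant on the corresponding affine subspace, and $\alpha^\ell_0,\dots,\alpha^\ell_M$ are pairwise independent. Compactify that subspace as $P=P_1\times\dots\times P_L$, where
$$P_\ell=\Big\{[y^\ell_0:\dots:y^\ell_M]\ :\ \sum_{e=0}^M\alpha^\ell_ey^\ell_e=0\Big\}\cong\mathbb P^{M-2}.$$
Any two of the coordinates can be solved for in terms of the other $M-1$. So the $M+1$ coordinate hyperplanes of $P_\ell$ are in general position. Together, over all $\ell$, they form a simple normal crossing divisor $H\subset P$.

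Let $\mathcal H$ be the ample class $\mathcal O(1,\dots,1)$. Then
$$K_P+H\sim-(M-1)\mathcal H+(M+1)\mathcal H=2\mathcal H.$$
The products $\nu_e=\prod_\ell y^\ell_e$, for $0\le e\le M$, are sections of $\mathcal H$. We have $H=\{\nu_0\cdots\nu_M=0\}$ and $\mu_e=\nu_e/\nu_0$.

Choose a resolution $\pi:\tilde P\to P$ that is an isomorphism off $H$, such that $[\nu_0:\dots:\nu_M]$ becomes a morphism $\tilde P\to\mathbb P^M$ and the reduced preimage $\tilde H$ of $H$ has simple normal crossings. Logarithmic forms pull back to logarithmic forms. Hence
$$K_{\tilde P}+\tilde H\sim2\pi^*\mathcal H+G,\tag{4}$$
with $G$ effective and supported on $\tilde H$.

**Step 3: the canonical divisor of a fiber.** Let $Y$ be a component of a general fiber of $\tilde P\to\mathbb P^M$. By generic smoothness, applied also to the strata of $\tilde H$, the variety $Y$ is smooth and not contained in $\tilde H$, and the divisor $\tilde H|_Y$ is reduced. Its normal bundle is trivial, so $K_Y=K_{\tilde P}|_Y$.

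On $Y$, every $\pi^*\nu_e$ is a nonzero constant multiple of $\pi^*\nu_0$. Thus the single section $\pi^*\nu_0$ vanishes on all of $\tilde H\cap Y$. Since $\tilde H|_Y$ is reduced, the class $(\pi^*\mathcal H-\tilde H)|_Y$ is effective. By (4),
$$K_Y\sim\pi^*\mathcal H|_Y+(\text{an effective divisor}).$$
The map $\pi$ is birational from $Y$ onto its image, so $\pi^*\mathcal H|_Y$ is big. Hence $K_Y$ is big. Finally, $Y\setminus\tilde H$ is a fiber component of $\Phi$ along which $d\Phi$ is surjective. $\square$

*Proof of Proposition 6.2.* For $\delta\in\mathbb C$, let $\mathcal W_\delta$ be the space of tuples whose diagonal entries equal $\delta$ on $V$ and $1$ off $V$. Thus $\mathcal W_1=\mathcal W$. Write $u$ for the non-adjacent off-diagonal entries and $y$ for the adjacent entries. Consider the polynomial map
$$\Pi(\delta,u,y)=\big(\delta,\Psi(W)\big).$$
Its coordinates include $\delta$ and $u$.

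For $\delta\ne0$, normalization with $v=\mathbf1$ is an isomorphism $\mathcal W_\delta\to\mathcal W$. By (3), it multiplies each coordinate of $\Psi$ by a power of $\delta$. So it suffices to show that $\Pi$ is dominant and that its general fiber components are of general type. We verify the hypothesis of Lemma B.1 at $\delta=0$.

Choose $u=u^*$ as follows. For all $i\in V$, set
$$W^{\ell-1}_{i\,\eta_\ell}=1\quad(2\le\ell\le L),\qquad W^{\ell+1}_{\eta_\ell\,i}=1\quad(1\le\ell<L),$$
and set all other entries of $u$ to zero. We evaluate (2) as a sum over active paths.

*Box slopes.* For an ordered adjacent pair $e=(i,j)$, write $y^\ell_e=W^\ell_{ji}$ for odd $\ell$ and $y^\ell_e=W^\ell_{ij}$ for even $\ell$. This names each adjacent entry exactly once. In the box containing $i$ and $j$, the only path from $i$ that avoids the zero entries alternates between $i$ and $j$. Its slope is therefore $\prod_\ell y^\ell_e$.

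*Line measurements.* Let $\ell\ge2$, and consider paths from the input $\eta_\ell$ under the profile $\tau^\ell_{AB}$. One path stays at $\eta_\ell$ and contributes $1$. Every other contributing path enters $A\cup B$ in layer $\ell-1$ and passes to $B$ in layer $\ell$. It then returns to $\eta_\ell$, or goes to the output if $\ell=L$. All entries of $W^\ell_{BB}$ vanish, so
$$\Lambda^\ell_{AB}=1+\sum_{i\in A,\ j\in B,\ i\sim j}W^\ell_{ji}.$$
For $\ell=1$ the paths start in $A$, and the same formula holds without the constant $1$.

Consequently $\lambda^\ell$ is an affine function of the adjacent entries of $W^\ell$ alone. The coefficient of $W^\ell_{ji}$ is
$$\Big(4,\ \sum_{A\ni i,\ B\ni j}2^{\iota(A,B)}\Big).$$
The binary expansion of the second coordinate determines the lines through $i$ and through $j$, and hence determines $(i,j)$. These coefficient vectors are therefore pairwise linearly independent.

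Thus, on the slice $\delta=0$, $u=u^*$, the remaining coordinates of $\Pi$ are a translate of the map $\Phi$ of Lemma B.2. That lemma gives a point at which $d\Pi$ is surjective and whose fiber component is of general type. Lemma B.1 completes the proof. $\square$

The special point used here does not lie in $U$ and need not realize our activation patterns. It serves only to establish a property of the polynomial map $\Psi$.

## C RIGIDITY OF THE LEVEL SETS

*Proof of Proposition 6.3.* Let $\varphi$ be a symmetry family at a point of $U$. Shrink its domain $U'$ and its time interval so that its image lies in $U$ and every $\varphi_t$ has invertible differential. Then $E\circ\varphi_t=E$ on $U'$. Fix a sequence of nonzero times $t_j\to0$.

By Proposition 6.2, almost every $\theta\in U'$ has the following two properties:

- $\Psi$ is a submersion at $\rho(\theta)$, and its fiber component $Y$ through $\rho(\theta)$ is of general type;
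- for every $j$, the denominator $f_0$ of $\varphi_{t_j}$ is nonzero at $\theta$.

Here we use that a nonzero entire function vanishes only on a null subset of $\mathbb R^D$. Fix such a $\theta$.

Near $\theta$, the complex fiber of $\Psi\circ\rho$ is smooth and coincides with the irreducible variety $Z=Y\times Q$. Each $\varphi_{t_j}$ extends to a meromorphic map of $\mathbb C^D$ that is locally biholomorphic at $\theta$. By the identity theorem it preserves $E$, and hence every element of $\mathbb K$. By Lemma 6.1 it preserves $\Psi\circ\rho$.

For large $j$ the point $\varphi_{t_j}(\theta)$ is close to $\theta$. So $\varphi_{t_j}$ maps a neighborhood of $\theta$ in $Z$ biholomorphically onto an open subset of $Z$. Since $Z$ is irreducible, $\rho\circ\varphi_{t_j}$ restricts to a meromorphic map from $Z$ to the projective closure of $Y$, of generic rank $\dim Y$.

By (F1) there are only finitely many such maps. The sequence $\rho(\varphi_{t_j}(\theta))$ therefore takes finitely many values. It converges to $\rho(\theta)$, so it eventually equals $\rho(\theta)$. Hence
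$$d\rho_\theta\big(\partial_t\varphi_t(\theta)|_{t=0}\big)=0.$$
This holds for almost every $\theta\in U'$, and so for every $\theta\in U'$ by continuity. $\square$

It remains to deal with the biases.

**Lemma C.1.** *In the construction of Section 5, for every $\theta\in U$, the space $\ker d\rho_\theta\cap\ker J(\theta)$ is the $Ln$-dimensional tangent space to the rescaling orbit.*

*Proof.* Use the coordinates $(\overline W,d,b,c)$. Rescaling neuron $i$ of layer $\ell$ fixes $\overline W$ and the outputs, and among the $d$-coordinates it changes only $d_{\ell,i}$. So the rescaling directions are independent and lie in both kernels.

Take a vector in both kernels. After subtracting rescaling directions, we may assume that it fixes $d_{\ell,i}$ for all $\ell\ge1$. It also fixes each $d_{0,i}$, because $d_{0,i}$ is a slope. Its only components are therefore $\dot b$ and $\dot c$.

The intercepts are linear in $(b,c)$, and their derivatives along this vector vanish. The empty profile gives $\dot c=0$. Put $\beta^\ell=\Delta_\ell\dot b^\ell$. For a non-adjacent pair $S=\{i,j\}$, define
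$$\zeta^0=0,\qquad\zeta^\ell=\overline W^\ell_{SS}\,\zeta^{\ell-1}+\beta^\ell_S.$$
The intercept of $\tau^\ell_{ij}$ gives
$$\zeta^\ell_j+\sum_{\ell'>\ell}\beta^{\ell'}_j=0\qquad(1\le\ell\le L).$$
Subtracting consecutive equations yields $\overline W^\ell_{ji}\zeta^{\ell-1}_i=0$ for $2\le\ell\le L$. No weight vanishes on $U$, so $\zeta^\ell_i=0$ for $\ell<L$. The last equation gives $\zeta^L_j=0$.

Exchanging $i$ and $j$ shows that every $\zeta^\ell$ vanishes, and hence so does every $\beta^\ell_S$. Every index forms a non-adjacent pair with $\eta_1$ or $\eta_2$. Therefore $\dot b=0$. $\square$

*Proof of Theorem 2.* Take $X$ and $U$ as in Section 5.

(i) Every neuron is active on its singleton cell and inactive on the cell of the empty profile.

(ii) Rescalings form symmetry families. The reverse inclusion follows from Proposition 6.3 and Lemma C.1, since $\operatorname{Sym}(\theta)\subseteq\ker J(\theta)$. Finally, $D=L(n^2+n)+n+1$.

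(iii) By (2), every output is a linear combination of slopes and intercepts. Their number is bounded by (1).

(iv) For each $j\ge1$, consider the points of $\mathcal W$ that lie on a nonconstant rationally parametrized curve of degree at most $j$ contained in a fiber of $\Psi$. By Chevalley's theorem this set is constructible. It is not Zariski dense, since otherwise it would contain a dense open set, contradicting Proposition 6.2 and (F4). So for almost every $\theta\in U$, no such curve of any degree passes through $\rho(\theta)$.

By Lemma 6.1, write $\Psi\circ\rho$ as a rational function of $E$. Discard also the null set on which its denominators vanish.

Let $\gamma$ be a polynomial path from a remaining $\theta$ along which the outputs are constant. For small $t$ it lies in $U$, and $\Psi\circ\rho\circ\gamma$ is constant. So $\rho\circ\gamma$ is a rationally parametrized curve in a fiber of $\Psi$, and it must be constant. By Lemma C.1, $\gamma'(t)$ is a rescaling direction for all small $t$.

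The product of the parameters along any network path, from an input or a bias to the output, is invariant under rescaling. Each such product is therefore a nonzero constant along $\gamma$. Its factors are polynomials in $t$, so each factor is constant. Every parameter occurs in such a product, and hence $\gamma$ is constant. $\square$

## D DATA THAT FILL AN OPEN SET

*Proof of Theorem 3.* All our profiles have supports of size at most $\kappa=\max\{2^k,2q+1\}$. Put $p=2\kappa+1$. Then $p=n^{o(1)}$ and $p/\log n\to\infty$. Let $\Gamma$ be the $n\times p$ Vandermonde matrix with rows $(1,i,\dots,i^{p-1})$. Any $p$ of its rows are independent.

**The network and the balls.** For each profile $\tau$ there is $\xi_\tau\in\mathbb R^p$ with
$$(\Gamma\xi_\tau)_i=\tau(i)+\tfrac12\quad(i\in S),\qquad(\Gamma\xi_\tau)_i\le-1\quad(i\notin S).$$
To obtain it, interpolate the required values on $S$ by a polynomial of degree less than $|S|$. Subtract a large multiple of $\prod_{i\in S}(t-i)^2$, and take the coefficient vector.

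Choose $C$ so that every $\xi_\tau+C\mathbf1$ has positive entries. In front of the network $\theta^*$, place a layer computing $(\sigma(x),\sigma(-x))$, followed by a layer with pre-activation
$$z^0(x)=\Gamma\big(\sigma(x)+\sigma(-x)-C\mathbf1\big).$$
For each $\tau$, take a small ball around each of the $2^p$ points whose coordinatewise absolute value is $\xi_\tau+C\mathbf1$.

By continuity, the balls and a neighborhood $U$ of this parameter can be chosen so small that, on each ball belonging to $\tau$:

- the activation pattern of the first layer is that of the ball's orthant;
- $z^0_i<0$ for $i\notin S$, and $\sigma(z^0)\in C_\tau$;
- the later layers have active sets $S_1,\dots,S_L$, with no pre-activation equal to zero.

We may also assume that $\rho$ is defined on $U$. The orthants show that $R\ge2^p$ and that no first-layer neuron is fixed. The singleton and empty profiles show that no other neuron is fixed.

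**The rank.** The two new layers have $2p(p+1)+n(2p+1)=n^{1+o(1)}$ parameters, so $D=Ln^2+n^{1+o(1)}$. On a ball belonging to $\tau$,
$$F_\theta(x)=\sum_{i\in S}g_{\tau,i}\,z^0_i(x)+c_\tau.$$
Thus $E$ factors through the new parameters, the slopes and the intercepts. By (1), $r(\theta)\le(1+o(1))n^2$.

**The symmetry dimension.** The balls in the positive orthant share one first-layer pattern. On all of them, $z^0$ is therefore the same affine function of $x$. Let $\Gamma'(\theta)$ be its linear part, which equals $\Gamma$ at the base parameter.

Let $G_\tau$ be the input gradient of $F_\theta$ on the ball of $\tau$ in the positive orthant. The batch contains $p+1$ affinely independent points of that ball, so the entries of $G_\tau$ lie in $\mathbb K$. For singletons, $G_{\{i\}}=d_{0,i}\Gamma'_i$. By (3),
$$G_\tau=\sum_{i\in S}g_{\tau,i}\,\Gamma'_i=\sum_{i\in S}\bar g_{\tau,i}\,G_{\{i\}}.$$
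The vectors $G_{\{i\}}$, $i\in S$, are independent over $\mathbb R(\theta)$, because they are independent at the base parameter. Cramer's rule shows that every normalized slope lies in $\mathbb K$.

Proposition 6.3 now applies. Since $\rho$ is a submersion onto a space of dimension $Ln(n-1)$,
$$s(\theta)\le D-Ln(n-1)=n^{1+o(1)}.\qquad\square$$
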